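# Tail-Norm Factorizations for Tractable Spectral Quasi-Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shang, Liu and Cheng proved that the Schatten-2/3 and Schatten-1/2 quasi-norms of a matrix of rank at most $d$ are minima of products of two norms on factors with $d$ columns. We extend this theorem to general quasi-norms of the singular values, and prove a converse. We first define tail norms, which factorize all singular values simultaneously. They give exact two-factor formulas for weighted Schatten-$p$ quasi-norms with arbitrary nonnegative weights and $p\ge1/2$, and for weak Schatten-$p$ quasi-norms with any $p>0$. For a general quasi-norm, their distortion is an explicit convexity constant $\kappa$. We then show that every convex factorization, of any inner dimension, has distortion at least $\kappa$ up to a power of $\log\log d$. For two rotation-invariant factors this gap is $O((\log\log d)^3)$, and we show that this order is attained.

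## 1 Introduction

Low-rank recovery problems are commonly regularized by a function of the singular values. The nuclear norm is convex, but it shrinks large singular values as much as small ones. Non-convex alternatives include the Schatten quasi-norms, the truncated nuclear norm (Hu et al. 2013), the weighted nuclear norm (Gu et al. 2014) and weighted Schatten quasi-norms (Xie et al. 2016). Minimizing them directly requires repeated singular value decompositions (SVDs) of a large matrix.

Shang, Liu and Cheng (2016a) avoided this cost in two cases by proving
$$\|X\|_{S_{2/3}}=\min_{X=UV^T}\|U\|_*\|V\|_F,\qquad \|X\|_{S_{1/2}}=\min_{X=UV^T}\|U\|_*\|V\|_*.\tag{1}$$
The factors are small, and each carries a convex penalty. Shang, Liu and Cheng (2016b) and Xu, Lin and Zha (2017) extended (1) to every Schatten exponent, using $\lceil1/p\rceil$ convex factors for $p<1$. Column-wise formulas for Schatten quasi-norms were given by Fan et al. (2019) and Giampouras et al. (2020), and were analyzed recently by Chen, Sun and Zhang (2026).

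Less is known outside the Schatten family. Valtonen Örnhag, Olsson and Heyden (2020) factorize all separable concave penalties, and Valtonen Örnhag, Iglesias and Olsson (2021) factorize some non-separable ones. Their factor penalties are generally non-convex. The closest convex formula to ours is that of Iglesias, Olsson and Valtonen Örnhag (2020), for the weighted nuclear norm with nondecreasing weights. Products of unitarily invariant norms belong to the theory of products of symmetric spaces (Kolwicz, Leśnik and Maligranda 2014; Sukochev 2016), but Property 2 below shows that they can be polynomially far from optimal. This leaves a general question: *which quasi-norms of the singular values have a factorization like (1), and how well can the others be approximated by one?*

We answer it up to a doubly logarithmic factor. For each quasi-norm and each number $L$ of factors, we define a constant $\kappa_L$ that involves only nonincreasing vectors. Theorem 1 gives a factorization with inner dimension $d$ and distortion $\kappa_L$, which is exact when $\kappa_L=1$. Theorem 2 shows that no convex factorization improves on this by more than a power of $\log\log d$. Theorem 3 shows that this loss is unavoidable. None of these results assumes separability or concavity.

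## 2 Notations and Background

Let $m\ge n\ge d$, and let $\mathcal C_d=\{x\in\mathbb R^d:x_1\ge\dots\ge x_d\ge0\}$. For $X\in\mathbb R^{m\times n}$, the vector $\sigma(X)\in\mathcal C_d$ lists the $d$ largest singular values, and $\|X\|_2$ is the spectral norm. Powers of vectors and inequalities between vectors are entrywise.

A *gauge* is a nondecreasing, positively homogeneous function $f:\mathcal C_d\to[0,\infty)$. We write $\|X\|_f=f(\sigma(X))$, and extend $f$ to $\mathbb R^d$ by sorting absolute values. We call $f$ a *$T$-quasi-norm* if it vanishes only at $0$ and
$$f(x+y)\le T(f(x)+f(y))\qquad(x,y\in\mathbb R^d).$$
Every unitarily invariant quasi-norm that is monotone in the singular values has this form on matrices of rank at most $d$. For the Schatten-$p$ quasi-norm with $p\le1$, one can take $T=2^{1/p-1}$.

Our main examples of gauges give the weighted and weak Schatten functionals,
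$$\|X\|_{w,p}=\Big(\sum_{j=1}^d w_j\sigma_j(X)^p\Big)^{1/p},\qquad \|X\|_{p,\infty}=\max_{j\le d}j^{1/p}\sigma_j(X).$$
The weights $w_j\ge0$ may be in any order and may vanish.

## 3 Tractable Spectral Quasi-Norms

The known two-factor extension of (1) is the following.

**Lemma 1** (Shang, Liu and Cheng 2016b; Xu, Lin and Zha 2017). *If $\operatorname{rank}X\le d$ and $1/p=1/p_1+1/p_2$ with $p_1,p_2>0$, then*
$$\|X\|_{S_p}=\min_{U\in\mathbb R^{m\times d},\,V\in\mathbb R^{n\times d}:\,X=UV^T}\|U\|_{S_{p_1}}\|V\|_{S_{p_2}}.$$

Weights cannot simply be inserted in this formula. Take $w=(1,4)$, $U=\operatorname{diag}(2,1/2)$ and $V=U^{-1}$. Then $\|UV^T\|_{w,1/2}=25$, whereas $\|U\|_{w,1}\|V\|_{w,1}=16$. Moreover, $\|\cdot\|_{w,1}$ is not convex. We remove both defects by replacing the singular values of the factors with other quantities.

### 3.1 Tail Norms

**Definition 1.** For a matrix $U$ with $d$ columns, let $U_{j:d}$ consist of its columns $j,\dots,d$. The *tail profile* $\nu(U)\in\mathcal C_d$ is given by
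$$\nu_j(U)=\|U_{j:d}\|_2 .$$
For $L\ge2$, let $\mathcal F_L(X)$ be the set of factorizations $X=U_1U_2\cdots U_{L-1}U_L^T$ with $U_1\in\mathbb R^{m\times d}$, $U_L\in\mathbb R^{n\times d}$ and diagonal $d\times d$ middle factors.

Each $\nu_j$ is a seminorm. It measures the error of approximation from a fixed subspace, as in the theory of approximation spaces (Pietsch 1981). The set $\mathcal F_2(X)$ is exactly the set of factorizations in (1).

**Definition 2.** For a gauge $f$, let $\kappa_L(f)\in[1,\infty]$ be the least constant such that
$$f\Big(\big(\textstyle\sum_k s_k\big)^L\Big)\le\kappa_L(f)\Big(\sum_k f(s_k^L)^{1/L}\Big)^L$$
for all finite families $s_k\in\mathcal C_d$. The *tail seminorm* of $f$ is $N_f(U)=a(\nu(U))$, where
$$a(s)=\inf\Big\{\sum_k f(s_k^L)^{1/L}:\ s_k\in\mathcal C_d,\ s\le\sum_k s_k\Big\}.$$

Thus $\kappa_L$ is the usual $1/L$-convexity constant of a lattice, restricted to nonincreasing vectors. It equals $1$ exactly when $f(s^L)^{1/L}$ is convex on $\mathcal C_d$, and in that case $a(s)=f(s^L)^{1/L}$.

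**Theorem 1** (Factorization). *Let $L\ge2$ and $\operatorname{rank}X\le d$.*

*(a) Every factorization in $\mathcal F_L(X)$ satisfies $\sigma_j(X)\le\prod_i\nu_j(U_i)$ for all $j$. For any positive $\theta_1,\dots,\theta_L$ with sum $1$, one such factorization has $\nu(U_i)=\sigma(X)^{\theta_i}$ for all $i$.*

*(b) If $g:\mathcal C_d\to\mathbb R$ is nondecreasing and convex, then $g\circ\nu$ is convex and*
$$g\big(\sigma(X)^{1/L}\big)=\min_{\mathcal F_L(X)}\frac1L\sum_{i=1}^L g(\nu(U_i)).$$

*(c) For every gauge $f$ with $\kappa_L(f)<\infty$, the function $N_f$ is a seminorm and*
$$\min_{\mathcal F_L(X)}\prod_iN_f(U_i)\ \le\ \|X\|_f\ \le\ \kappa_L(f)\min_{\mathcal F_L(X)}\prod_iN_f(U_i).$$
*If $f$ is a quasi-norm, then $\kappa_L(f)<\infty$ and $N_f$ is a norm.*

Part (b) covers $\sum_j\phi_j(\sigma_j(X))$ whenever each $\phi_j(s^L)$ is nondecreasing and convex. The functions $\phi_j$ need not be related to one another. The class in (b) is also closed under sums and finite maxima.

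**Property 1.** *Let $\operatorname{rank}X\le d$, and put $N_{w,q}(U)=(\sum_jw_j\nu_j(U)^q)^{1/q}$, which is a seminorm for $q\ge1$. For all weights $w\ge0$ and all $p_1,p_2\ge1$ with $1/p=1/p_1+1/p_2$,*
$$\|X\|_{w,p}=\min_{X=UV^T}N_{w,p_1}(U)\,N_{w,p_2}(V).$$
*For every $p>0$,*
$$\|X\|_{p,\infty}=\min_{X=UV^T}\Big(\max_j j^{1/(2p)}\nu_j(U)\Big)\Big(\max_j j^{1/(2p)}\nu_j(V)\Big).$$

The choices $(p_1,p_2)=(1,2)$ and $(1,1)$ factorize the two quasi-norms in (1), now with arbitrary weights and the same factor sizes. Tail norms depend on the order of the columns, and this loss of symmetry is essential.

**Property 2.** *Let $N,N'$ be unitarily invariant norms on factors of any inner dimension. If $\|X\|_{p,\infty}\le\inf_{X=UV^T}N(U)N'(V)\le\Delta\|X\|_{p,\infty}$ for all $X$ of rank at most $d$, then $\Delta\ge d^{1/p-2}$.*

The proofs of Theorem 1 and of both properties are in the Supplementary Materials.

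### 3.2 Optimality of Tail Norms

We compare tail norms with a much larger class of factorizations.

**Definition 3.** Fix arbitrary finite inner dimensions, and write $\Pi(U_1,\dots,U_L)=U_1\cdots U_{L-1}U_L^T$. The middle factors need not be diagonal or square. An *$L$-factor convex form of $f$ with distortion $\Delta$* is a convex set $\mathcal K$ of such tuples, containing $0$, such that:

1. $\|Z\|_f\le1$ for all $Z\in\Pi(\mathcal K)$;
2. $\Pi(\mathcal K)$ contains every $X$ with $\operatorname{rank}X\le d$ and $\|X\|_f\le1/\Delta$.

The form is *rotation-invariant* if $\mathcal K$ is unchanged when $U_1$ and $U_L$ are multiplied on the left by arbitrary orthogonal matrices.

For example, $\mathcal K$ may be a product of unit balls, or a sublevel set of a jointly convex penalty that vanishes at $0$. Both identities in (1) give rotation-invariant forms with $\Delta=1$. By Theorem 1, the constraints $N_f(U_i)\le\kappa_L(f)^{-1/L}$, with diagonal middle factors, give a rotation-invariant form with inner dimension $d$ and $\Delta=\kappa_L(f)$.

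This value is exactly optimal among forms that, like (1), are attained by splitting the SVD.

**Property 3.** *Let $\mathcal K$ be a form of a quasi-norm $f$ with distortion $\Delta$. Suppose that each $\operatorname{diag}(x)$ with $x\in\mathcal C_d$ and $f(x)\le1/\Delta$ has nonnegative diagonal factors in $\mathcal K$. Then $\Delta\ge\kappa_L(f)$. In particular, an exact form of this kind exists if and only if $\kappa_L(f)=1$.*

Arbitrary forms can do only slightly better.

**Theorem 2** (Converse). *Let $d\ge16$, and suppose that a $T$-quasi-norm $f$ has an $L$-factor convex form with distortion $\Delta$.*

*(a) We have*
$$\kappa_L(f)\le C_{L,T}\,(\log\log d)^{L+\log_2T}\,\Delta .$$

*(b) If $L=2$ and the form is rotation-invariant, then*
$$\kappa_2(f)\le C_T\,(\log\log d)^3\,\Delta .$$

*(c) For every $L'\ge2$, we have $\kappa_{L+1}(f)\le C_{L,L',T}\,\kappa_{L'}(f)\,\Delta$.*

The constants depend only on their subscripts. Part (c) is therefore dimension-free. It says that if tail norms achieve bounded distortion with some fixed number of factors, then they need at most one factor more than any convex form of bounded distortion.

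**Theorem 3** (Sharpness). *For each $L\ge2$ there is $c_L>0$ with the following property. For every sufficiently large $d$, there is a $2^{L-1}$-quasi-norm $f$ that has rotation-invariant $L$-factor convex forms with distortion arbitrarily close to $1$, and yet*
$$\kappa_L(f)\ge c_L(\log\log d)^{2L-1}.$$

Hence Theorem 2(b) is sharp for every $T\ge2$, and Theorem 2(a) is sharp for $T=2^{L-1}$. We do not claim sharpness for other values of $T$. The proofs are in the Supplementary Materials.

## 4 Optimization Algorithms

### 4.1 Problem Formulations

Let $p\ge1/2$, $\lambda>0$ and $g(s)=\sum_jw_js_j^{2p}$. Consider completing a matrix $D$ from its entries in $\Omega$:
$$\min_{\operatorname{rank}X\le d}\ \lambda\|X\|_{w,p}^p+\tfrac12\|\mathcal P_\Omega(X-D)\|_F^2 .$$
By Theorem 1(b), the minimizers are exactly the products $UV^T$ of the minimizers of
$$\min_{U,V}\ \tfrac\lambda2\big(g(\nu(U))+g(\nu(V))\big)+\tfrac12\|\mathcal P_\Omega(UV^T-D)\|_F^2.\tag{2}$$
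Problem (2) is convex in each factor.

### 4.2 Updating the Factors

Shang, Liu and Cheng (2016a) solve their models by proximal alternating linearized minimization (Bolte, Sabach and Teboulle 2014). The same scheme applies to (2). Choose $l>\|V\|_2^2$ and put $Y=U-l^{-1}\mathcal P_\Omega(UV^T-D)V$. The new $U$ minimizes
$$\lambda g(\nu(U))+l\|U-Y\|_F^2 .$$

Let $Y=QR$ be a thin QR factorization. Replacing $U$ by $QQ^TU$ increases neither term. The update is therefore $QA$, where $A$ solves the convex problem
$$\min_{A\in\mathbb R^{d\times d}}\ \lambda\sum_jw_j\|A_{j:d}\|_2^{2p}+l\|A-R\|_F^2 .$$
The update of $V$ is symmetric. One iteration takes $O(|\Omega|d+(m+n)d^2)$ operations, plus two convex problems whose size depends only on $d$. We do not have a closed-form solution of these small problems, and we have not tested the method numerically.

## 5 Conclusions

Tail norms extend the Frobenius/nuclear and bi-nuclear identities to every monotone spectral function that is convex in the square roots of the ordered singular values. The factors keep their size, and their penalties remain convex. For a general monotone spectral quasi-norm, $\kappa_L$ determines the best distortion of any $L$-factor convex form up to a power of $\log\log d$. For two rotation-invariant factors, the optimal power is three.

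## References

- Bolte, J.; Sabach, S.; Teboulle, M. 2014. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146.
- Chen, Y.; Sun, D.; Zhang, L. 2026. Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-$q$ quasi-norm regularization. arXiv:2606.29973.
- Fan, J.; Ding, L.; Chen, Y.; Udell, M. 2019. Factor group-sparse regularization for efficient low-rank matrix recovery. *NeurIPS*.
- Giampouras, P.; Vidal, R.; Rontogiannis, A.; Haeffele, B. 2020. A novel variational form of the Schatten-$p$ quasi-norm. arXiv:2010.13927.
- Gu, S.; Zhang, L.; Zuo, W.; Feng, X. 2014. Weighted nuclear norm minimization with application to image denoising. *CVPR*.
- Hu, Y.; Zhang, D.; Ye, J.; Li, X.; He, X. 2013. Fast and accurate matrix completion via truncated nuclear norm regularization. *IEEE TPAMI* 35.
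- Iglesias, J. P.; Olsson, C.; Valtonen Örnhag, M. 2020. Accurate optimization of weighted nuclear norm for non-rigid structure from motion. *ECCV*.
- Kalton, N. J. 1984. Convexity conditions for non-locally convex lattices. *Glasgow Math. J.* 25.
- Kolwicz, P.; Leśnik, K.; Maligranda, L. 2014. Pointwise products of some Banach function spaces and factorization. *J. Funct. Anal.* 266.
- Pietsch, A. 1981. Approximation spaces. *J. Approx. Theory* 32.
- Shang, F.; Liu, Y.; Cheng, J. 2016a. Scalable algorithms for tractable Schatten quasi-norm minimization. *AAAI*. arXiv:1606.01245.
- Shang, F.; Liu, Y.; Cheng, J. 2016b. Unified scalable equivalent formulations for Schatten quasi-norms. arXiv:1606.00668.
- Sukochev, F. 2016. Hölder inequality for symmetric operator spaces and trace property of K-cycles. *Bull. London Math. Soc.* 48.
- Valtonen Örnhag, M.; Iglesias, J. P.; Olsson, C. 2021. Bilinear parameterization for non-separable singular value penalties. *CVPR*.
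- Valtonen Örnhag, M.; Olsson, C.; Heyden, A. 2020. Bilinear parameterization for differentiable rank-regularization. *CVPR Workshops*. arXiv:1811.11088.
- Xie, Y.; Gu, S.; Liu, Y.; Zuo, W.; Zhang, W.; Zhang, L. 2016. Weighted Schatten $p$-norm minimization for image denoising and background subtraction. *IEEE Trans. Image Process.* 25.
- Xu, C.; Lin, Z.; Zha, H. 2017. A unified convex surrogate for the Schatten-$p$ norm. *AAAI*. arXiv:1611.08372.

---

# Supplementary Materials

## A. More Notations

For $x\in\mathcal C_d$, the matrix $\operatorname{diag}(x)$ is padded with zeros to size $m\times n$. All random variables below take finitely many values.

Let $f$ be a $T$-quasi-norm, and put $\gamma=1+\log_2T$. Adding vectors along a binary tree gives
$$f(x_1+\dots+x_R)\le(2R)^\gamma\max_k f(x_k).\tag{3}$$
For $z\in\mathcal C_d$ and an integer $q\ge1$, define $z^{[q]}\in\mathcal C_d$ by $z^{[q]}_i=z_{\lceil i/q\rceil}$. Its restriction to each residue class modulo $q$ is at most $z$ after sorting. So (3) gives
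$$f(z^{[q]})\le(2q)^\gamma f(z).\tag{4}$$
Normalizing the vectors in Definition 2 shows that, for any $\Delta>0$,
$$\frac{\kappa_L(f)}{\Delta}=\sup\Big\{f(\bar y^L):\ y\in\mathcal C_d\text{ random},\ f(y^L)\le\frac1\Delta,\ \bar y=\mathbb Ey\Big\}.\tag{5}$$

We use two standard inequalities.

- *Weyl:* $\sigma_{q(\ell-1)+1}(A_1+\dots+A_q)\le\sum_i\sigma_\ell(A_i)$.
- *Chernoff:* if a sum of independent $[0,1]$-valued variables has mean at least $\mu$, then it is below $\mu/2$ with probability at most $e^{-\mu/8}$.

## B. Proofs of Theorem 1 and Properties 1–3

**Proof of Theorem 1.** (a) The middle factors are diagonal, so $X$ is a sum of $d$ matrices of rank at most one, indexed by the columns. The first $j-1$ terms have a sum of rank less than $j$. The remaining terms have a sum of spectral norm at most $\prod_i\nu_j(U_i)$. By the Eckart–Young theorem, $\sigma_j(X)$ is the spectral distance from $X$ to the matrices of rank less than $j$. This proves the inequality.

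For the second statement, take an SVD $X=P\Sigma Q^T$ with $\Sigma$ of size $d\times d$. Use the factors $P\Sigma^{\theta_1},\Sigma^{\theta_2},\dots,\Sigma^{\theta_{L-1}},Q\Sigma^{\theta_L}$.

(b) Each $\nu_j$ is convex, and $g$ is nondecreasing and convex on the convex set $\mathcal C_d$. Hence $g\circ\nu$ is convex. By (a) and the arithmetic–geometric mean inequality,
$$\sigma(X)^{1/L}\le\frac1L\sum_i\nu(U_i).$$
Both sides lie in $\mathcal C_d$, so $g(\sigma(X)^{1/L})\le\frac1L\sum_ig(\nu(U_i))$. The choice $\theta_i=1/L$ in (a) gives equality.

(c) By its definition, $a$ is nondecreasing, subadditive and positively homogeneous. Thus $N_f$ is a seminorm. Apply (b) with $g=a$ to the factors $t_iU_i$, where $t_i>0$ and $\prod_it_i=1$. Taking the infimum over these $t_i$ gives
$$a(\sigma(X)^{1/L})^L\le\prod_iN_f(U_i),$$
with equality for $\theta_i=1/L$. Definition 2 and the monotonicity of $f$ give $a(s)^L\le f(s^L)\le\kappa_L(f)a(s)^L$. This proves the two bounds.

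Finally, $x_1f(e_1)\le f(x)\le x_1f(\mathbf 1)$ for $x\in\mathcal C_d$. For a quasi-norm it follows that $\kappa_L(f)\le f(\mathbf 1)/f(e_1)$ and $N_f(U)\ge f(e_1)^{1/L}\|U\|_2$. ∎

**Proof of Property 1.** Theorem 1(a) and Hölder's inequality give $\|X\|_{w,p}\le N_{w,p_1}(U)N_{w,p_2}(V)$. Equality holds for $\theta_i=p/p_i$. For the second formula, multiply $\sigma_j(X)\le\nu_j(U)\nu_j(V)$ by $j^{1/p}$ and maximize over $j$. Equality holds for $\theta_1=\theta_2=1/2$. ∎

**Proof of Property 2.** Let $\alpha,\alpha'$ be the values of $N,N'$ on rank-one matrices of spectral norm $1$. Then $\alpha\|U\|_2\le N(U)\le\alpha\|U\|_*$, and likewise for $N'$. Taking $X=\operatorname{diag}(e_1)$ gives $\alpha\alpha'\le\Delta$. Taking $X=\operatorname{diag}(\mathbf 1)$ gives $d^{1/p}\le d^2\alpha\alpha'$. ∎

**Proof of Property 3.** Take $y$ as in (5), and choose nonnegative diagonal factors $(U_i)\in\mathcal K$ of $\operatorname{diag}(y^L)$. By convexity, $(\mathbb EU_i)\in\mathcal K$. Its product is diagonal, and by Hölder's inequality its $j$th entry is at least $\bar y_j^L$. Hence $f(\bar y^L)\le1$, and (5) gives $\kappa_L(f)\le\Delta$. The form given by Theorem 1 is of the stated kind and attains this bound. ∎

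## C. Proof of Theorem 2

In a general form, averaging factorizations creates cross terms that may cancel the terms we want. Lemmas 2 and 4 control this cancellation. Lemma 3 replaces an average by a random weighted maximum. That device is adapted from the use of heavy-tailed random weights in Nikishin-type factorization and in the convexity theory of quasi-Banach lattices (Kalton 1984).

Throughout this section, $\mathcal K$ is a form of $f$ with distortion $\Delta$.

**Lemma 2.** *Let $x_k\in\mathcal C_d$ be finitely many vectors with $f(x_k)\le1/\Delta$, and let $\beta_k\ge0$ satisfy $\sum_k\beta_k\le1$. There is a random $z\in\mathcal C_d$ with $f(z)\le1$ such that, for each $j\le d$,*
$$\mathbb P\Big(z_{\lceil j/(L+1)\rceil}\ge(2e)^{-L}\max_k\beta_k^Lx_{k,j}\Big)\ge\frac1{L+1}.$$

*Proof.* Choose tuples $\mathbf U_k\in\mathcal K$ with $\Pi(\mathbf U_k)=\operatorname{diag}(x_k)$. Let the $\xi_k$ be independent and uniform on $\{0,1/L,\dots,1\}$, and put
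$$Z=\Pi\Big(\sum_k\xi_k\beta_k\mathbf U_k\Big),\qquad z=\sigma(Z).$$
Since $\mathcal K$ is convex and contains $0$, we have $f(z)\le1$.

Fix $j$ and an index $k$ attaining the maximum. Condition on all the variables except $\xi_k$. Then $Z$ is a matrix polynomial $Z(\xi_k)$ of degree at most $L$, and its coefficient of degree $L$ is $\beta_k^L\operatorname{diag}(x_k)$. Its $L$th finite difference is therefore
$$\sum_{i=0}^L(-1)^{L-i}\binom Li Z(i/L)=\frac{L!}{L^L}\,\beta_k^L\operatorname{diag}(x_k).$$
For $\ell=\lceil j/(L+1)\rceil$ we have $(L+1)(\ell-1)+1\le j$. Weyl's inequality and $L!/L^L\ge e^{-L}$ give
$$e^{-L}\beta_k^Lx_{k,j}\le2^L\max_i\sigma_\ell(Z(i/L)).$$
So at least one of the $L+1$ values of $\xi_k$ gives the required event. ∎

Let $\mathcal J=\{1,2,4,\dots\}\cap[1,d]$, $J=|\mathcal J|$ and $S=3+2\log(2J)$. Then $S=O(\log\log d)$.

**Lemma 3.** *Let $y\in\mathcal C_d$ be random with mean $\bar y$.*

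*(i) Let $y_1,\dots,y_N$ be independent copies of $y$. If the $j$th entry of $y$ never exceeds $N\bar y_j/2$, then*
$$\mathbb P\Big(\max_{r\le N}\tfrac2r\,y_{r,j}\ge\bar y_j\Big)\ge\tfrac12 .$$

*(ii) There is a random finite list of values $y_r$ of $y$, with weights $\omega_r>0$ and $\sum_r\omega_r\le S$, such that $\mathbb P(\max_r\omega_ry_{r,j}\ge\bar y_j)\ge1/2$ for every $j\in\mathcal J$.*

*Proof.* (i) We may assume $\bar y_j>0$. The variable $W=2y_{1,j}/\bar y_j$ has mean $2$ and is at most $N$. The failure probability is
$$\prod_{r\le N}\big(1-\mathbb P(W\ge r)\big)\le\exp(-\mathbb E\lfloor W\rfloor)\le e^{-1}.$$

(ii) Start with $2J$ independent copies of $y$, with weights $2/r$. For each $j\in\mathcal J$ such that some value of $y$ has $j$th entry above $J\bar y_j$, append one such value with weight $1/J$. For these $j$ the event is certain, and for the other $j$ part (i) applies. The total weight is at most $2(1+\log(2J))+1=S$. ∎

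**Lemma 4.** *Let $L=2$, and let $\mathcal K$ be rotation-invariant. For $x_k$ and $\beta_k$ as in Lemma 2,*
$$f\Big(\sum_k\beta_k^2x_k\Big)\le6^\gamma.$$

*Proof.* Put $x=\sum_k\beta_k^2x_k$, with entries $x(j)$, and let $h=\lceil d/3\rceil$. Choose $(U_k,V_k)\in\mathcal K$ with $U_kV_k^T=\operatorname{diag}(x_k)$. We identify $\mathbb R^d$ with the first $d$ coordinates of both $\mathbb R^m$ and $\mathbb R^n$.

For $i=1,\dots,h$ in turn, we choose unit vectors $o_{k,i}\in\operatorname{span}(e_1,\dots,e_{3i-2})$ and set
$$u_i=\sum_k\beta_kU_k^To_{k,i},\qquad v_i=\sum_k\beta_kV_k^To_{k,i}.$$
For all $l<i$ we require
$$\langle o_{k,i},o_{k,l}\rangle=0,\qquad\langle U_k^To_{k,i},v_l\rangle=0,\qquad\langle V_k^To_{k,i},u_l\rangle=0.$$
For each $k$, these are $3i-3$ homogeneous linear equations in dimension $3i-2$, so a unit solution exists.

Changing the signs of the $o_{k,i}$ preserves these equations. The average of $\langle u_i,v_i\rangle$ over all sign choices is
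$$\sum_k\beta_k^2\,o_{k,i}^T\operatorname{diag}(x_k)\,o_{k,i}\ \ge\ x(3i-2).$$
We fix signs with $\langle u_i,v_i\rangle\ge x(3i-2)$ and continue to step $i+1$.

Let $A_k\in\mathbb R^{m\times m}$ and $B_k\in\mathbb R^{n\times n}$ have rows $o_{k,1},\dots,o_{k,h}$, followed by zero rows. They are contractions, and hence convex combinations of orthogonal matrices. Therefore
$$(U,V)=\sum_k\beta_k(A_kU_k,B_kV_k)\in\mathcal K.$$
By construction, $UV^T$ is diagonal, and its first $h$ entries are $\langle u_i,v_i\rangle$. Thus $z=\sigma(UV^T)$ satisfies $f(z)\le1$ and $x\le z^{[3]}$. Now apply (4). ∎

**Proof of Theorem 2.** (a) Take $y$ as in (5). Draw a list from Lemma 3(ii), and apply Lemma 2 with $x_r=y_r^L$ and $\beta_r=\omega_r/S$. This gives a random $z$ with $f(z)\le1$ such that, for each $j\in\mathcal J$, the event
$$z_{\lceil j/(L+1)\rceil}\ge(2eS)^{-L}\bar y_j^L$$
has probability at least $\rho=1/(2L+2)$.

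Take $R=\lceil8\rho^{-1}\log(2J)\rceil$ independent copies of $z$. By Chernoff's inequality and a union bound, there is an outcome in which each of the $J$ events holds for at least $\rho R/2$ copies. Let $v$ be the sum of the copies in this outcome. By (3), $f(v)\le(2R)^\gamma$.

Every $i\le d$ satisfies $j\le i<2j$ for some $j\in\mathcal J$. Since $\bar y$ and $v$ are nonincreasing,
$$\bar y^L\le\frac{2(2eS)^L}{\rho R}\,v^{[2L+2]}.$$
By (4), $f(\bar y^L)\le C_{L,T}S^LR^{\gamma-1}$. Both $S$ and $R$ are $O_L(\log\log d)$, and $\gamma-1=\log_2T$. The claim follows from (5).

(b) Take $y$ as in (5) with $L=2$. Draw $R=\lceil16\log(2J)\rceil$ independent lists from Lemma 3(ii). There is an outcome in which, for each $j\in\mathcal J$, at least $R/4$ lists satisfy the event of that lemma.

Concatenate these lists, and set $\beta_r=\omega_r/(SR)$ and $v=\sum_r\beta_r^2y_r^2$. Lemma 4 gives $f(v)\le6^\gamma$. For $j\in\mathcal J$ we have $v_j\ge\bar y_j^2/(4S^2R)$, so $\bar y^2\le4S^2R\,v^{[2]}$. By (4),
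$$f(\bar y^2)\le4\cdot24^\gamma S^2R\le C_T(\log\log d)^3.$$
Again (5) gives the claim.

(c) Let $y\in\mathcal C_d$ be random with $f(y^{L+1})\le1/\Delta$. Choose $N$ so large that Lemma 3(i) applies to every $j\le d$, and take independent copies $y_1,\dots,y_N$. Apply Lemma 2 with
$$x_r=y_r^{L+1},\qquad\beta_r=\frac{r^{-1-1/L}}{L+1}.$$
These weights have sum at most $1$, and $\beta_r^Lx_{r,j}=(L+1)^{-L}(y_{r,j}/r)^{L+1}$.

We obtain a random $z$ with $f(z)\le1$ such that, for every $j$,
$$\mathbb P\big(z_{\lceil j/(L+1)\rceil}\ge c\,\bar y_j^{L+1}\big)\ge\rho,$$
where $c>0$ depends only on $L$. The vector $v=(\mathbb Ez^{1/L'})^{L'}$ satisfies $f(v)\le\kappa_{L'}(f)$ and $v^{[L+1]}\ge c\rho^{L'}\bar y^{L+1}$. The claim follows from (4), and from (5) with $L+1$ in place of $L$. ∎

## D. Proof of Theorem 3

We first construct a weighted, multiscale version of the standard random example for the integrality gap of set cover. Put $\varepsilon=2^{-L-4}$.

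**Lemma 5.** *For every sufficiently large integer $t$, with $K=8^t$, $H=64^t$ and $W=\varepsilon t^{2-1/L}$, there is a matrix $(c_{kj})\in[0,4^t]^{K\times H}$ such that:*

*(i) every column has mean at least $1/2$;*

*(ii) for every $b\in\mathbb R_+^K$ with $\sum_kb_k\le W-1$, some column $j$ satisfies $\sum_k(b_kc_{kj})^L<2^{-L}$.*

*Proof.* Choose the entries independently. Each equals $2^i/t$ with probability $2^{-i}$ for $i=t+1,\dots,2t$, and equals $0$ otherwise. The mean of an entry is $1$. By Chernoff's inequality, (i) fails with probability at most $H\exp(-2^t/8)$, which tends to $0$.

Fix $b\ge0$ with $\sum_kb_k\le W$, fix a column $j$, and put $\tau=t^{-1/L}$. Summing geometric series gives
$$\mathbb P(b_kc_{kj}>\tau)\le\min\Big\{\frac12,\frac{2b_k}{\tau t}\Big\},\qquad \mathbb E\big[(b_kc_{kj})^L\,\mathbf 1_{\{b_kc_{kj}\le\tau\}}\big]\le\frac{2b_k\tau^{L-1}}t .$$
Let $E$ be the event that $b_kc_{kj}\le\tau$ for all $k$. We use independence and the bound $1-u\ge e^{-2u}$ on $[0,1/2]$ to get
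$$\mathbb P(E)\ge e^{-4W/(\tau t)}\ge e^{-t},\qquad \mathbb E\Big[\sum_k(b_kc_{kj})^L\,\Big|\,E\Big]\le\frac{4W\tau^{L-1}}t=4\varepsilon .$$
By Markov's inequality, $\sum_k(b_kc_{kj})^L\le8\varepsilon<2^{-L}$ with probability at least $e^{-t}/2$. So the probability that no column works for this $b$ is at most $\exp(-(64/e)^t/2)$.

At most $(KW+1)^K=\exp(O(t8^t))$ such vectors $b$ have all entries in $K^{-1}\mathbb Z$. Since $64/e>8$, with probability tending to $1$ each of them has a column that works. Rounding an arbitrary $b$ up to this grid adds at most $1$ to its sum. This proves (ii). ∎

**Proof of Theorem 3.** Put $M=1+2\cdot32^{tL}$ and $d_t=M^{2H}$. Choose $t$ with $d_t\le d<d_{t+1}$. Then $\log\log d=O_L(t)$.

*Step 1: the quasi-norm.* For $j=1,\dots,H$, define the scaled Ky Fan norms
$$P_j(X)=M^{-j}\sum_{i\le M^{2j}}\sigma_i(X).$$
With $(c_{kj})$ from Lemma 5, define $f$ by
$$\|X\|_f^{1/L}=\min\Big\{\sum_kb_k:\ b\ge0,\ \sum_k(b_kc_{kj})^L\ge P_j(X)\text{ for all }j\Big\}.$$
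This is finite by Lemma 5(i). The function $f$ is a gauge and vanishes only at $0$. Each $P_j$ is a norm, and $(b_k+b_k')^L\ge b_k^L+(b_k')^L$. Hence
$$\|X+Y\|_f^{1/L}\le\|X\|_f^{1/L}+\|Y\|_f^{1/L}\tag{6}$$
for all $X,Y\in\mathbb R^{m\times n}$. In particular, $f$ is a $2^{L-1}$-quasi-norm.

*Step 2: the lower bound on $\kappa_L$.* Let $\mathbf 1_q\in\mathcal C_d$ consist of $q$ ones followed by zeros, and put
$$x_k=\sum_{j=1}^Hc_{kj}^LM^{-j}\mathbf 1_{M^{2j}}.$$
By the choice of $M$,
$$P_j(\operatorname{diag}(x_k))=\sum_{j'}c_{kj'}^LM^{-|j-j'|}\le c_{kj}^L+\frac{2\cdot4^{tL}}{M-1}=c_{kj}^L+K^{-L}.$$
Every column of $(c_{kj})$ has an entry at least $1/2$. So $b=e_k+(2/K)\mathbf 1$ is feasible for $\operatorname{diag}(x_k)$, and $f(x_k)\le3^L$.

Let $\bar y=K^{-1}\sum_kx_k^{1/L}$. By Lemma 5(i), the first $M^{2j}$ entries of $\bar y^L$ are at least $2^{-L}M^{-j}$. Hence $P_j(\operatorname{diag}(\bar y^L))\ge2^{-L}$ for every $j$. Lemma 5(ii) now gives $f(\bar y^L)\ge(W-1)^L$. By (5),
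$$\kappa_L(f)\ge\Big(\frac{W-1}3\Big)^L\ge c_L(\log\log d)^{2L-1}.$$

*Step 3: the convex forms.* Fix $\delta\in(0,1)$. The quasi-norm $\|\cdot\|_f$ is equivalent to the spectral norm. So its unit ball contains finitely many matrices $Y_1,\dots,Y_N$ such that each $X$ in the ball satisfies $\|X-Y_i\|_f\le\delta^L$ for some $i$. Applying this repeatedly to the rescaled remainders gives
$$X=\sum_{r\ge0}\delta^{Lr}Y_{i_r}=\sum_{i=1}^N\lambda_iY_i,\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i^{1/L}\le\frac1{1-\delta}.$$
Thus every $X$ with $\|X\|_f\le(1-\delta)^L$ can be written as $\sum_i\beta_i^LY_i$, with $\beta\ge0$ and $\sum_i\beta_i\le1$.

For the rest of this step, use $\sigma$, $\nu$ and Theorem 1(a) with $n$ in place of $d$. Consider $N$ tuples $(U_1^{(i)},\dots,U_L^{(i)})$ with diagonal middle factors. Combine them into one tuple by concatenating the outer factors and placing the middle factors in diagonal blocks. Let $\mathcal K$ consist of the combined tuples for which there is $\beta\ge0$ with $\sum_i\beta_i\le1$ and
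$$\nu(U_l^{(i)})\le\beta_i\,\sigma(Y_i)^{1/L}\qquad\text{for all }i,l.$$
This set is convex and rotation-invariant, and it contains $0$.

By Theorem 1(a), each matrix in $\Pi(\mathcal K)$ is a sum $\sum_iZ_i$ with $\sigma(Z_i)\le\beta_i^L\sigma(Y_i)$. By (6), it lies in the unit ball. Conversely, the factorizations of the matrices $\beta_i^LY_i$ with $\theta_1=\dots=\theta_L=1/L$ show that $\sum_i\beta_i^LY_i\in\Pi(\mathcal K)$. So $\mathcal K$ is a form with distortion $(1-\delta)^{-L}$, which tends to $1$ as $\delta\to0$. ∎
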